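\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\SC}{\operatorname{SC}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\eps}{\varepsilon}

\title{Randomized Group-Strategyproof Facility Location:\\ One Omitted Report and the Limits Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized mechanisms that locate \(k\) facilities for \(n\) agents, approximate the social cost, and resist manipulation by coalitions.
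Our main result is that in general metric spaces such mechanisms need not exist.
For every \(k\ge2\) and \(n\ge k+34\), no group-strategyproof mechanism on the space \(\ell_1\) has a finite approximation ratio.
In \(\R^D\) with the Manhattan distance, the best ratio tends to infinity with \(D\) while \(n\) and \(k\) stay fixed.
The theorem assumes no anonymity, continuity, or invariance, and facilities may be opened anywhere.
On the line, by contrast, ratio \(n\) is achievable for every \(k\) [Fotakis and Tzamos, EC'13].

The situation is different when only one report must be left without a facility.
For \(k=n-1\ge2\), we introduce the Random-Radius mechanism, which is strongly group-strategyproof and a \(6\)-approximation on every metric space.
The Inverse-Square mechanism [Chan, Lin, and Wang, 2026] has ratio \(\Theta(\sqrt n)\) in this setting, with an incentive guarantee for single agents.
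The range \(2\le n-k\le33\) remains open, as does the impossibility question for Euclidean spaces.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In strategic facility location, agents report points of a metric space, a planner opens \(k\) facilities, and each agent pays her distance to the closest one.
The planner wants a small sum of distances and cannot use payments to discourage false reports.
Since the work of Procaccia and Tennenholtz \cite{procaccia}, the cost of this restriction has been measured by the best approximation ratio of a truthful mechanism.
Strategyproofness protects a mechanism against one agent acting alone.
Residents, firms, and voters can also coordinate, and \emph{group strategyproofness} asks that no joint misreport benefit all who take part in it.

For one facility, the stronger requirement is always compatible with a finite ratio.
On the line the median is group-strategyproof and optimal \cite{moulin,procaccia}, and in any metric space a dictatorship is group-strategyproof with ratio \(n-1\).

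\paragraph{Multi-Facility Location with Coalitions.}
Against single agents, randomization is effective for several facilities.
The Proportional mechanism of Lu et al.~\cite{lu} is a \(4\)-approximation for two facilities on every metric space.
Chan, Lin, and Wang \cite{clw} obtained ratio about \(3.5186\) on Ptolemaic spaces and ratio \(6\) for three facilities on the line; see also the concurrent papers \cite{aziz,jia,ma}.
For \(k=n-1\) on arbitrary metric spaces, their Inverse-Square mechanism improves the ratio \(n/2\) of Escoffier et al.~\cite{escoffier} to \(\Theta(\sqrt n)\).
They suggest passing from one omitted report to several as a way toward general \(n\) and \(k\).

Against coalitions, the general positive results are one-dimensional.
Fotakis and Tzamos \cite{ft-concave} gave two mechanisms for the line.
Equal Cost is group-strategyproof with ratio at most \(n\) for all \(k\) and \(n\).
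Pick the Loser is strongly group-strategyproof with ratio \(2\) for \(k=n-1\).
This leaves the following question.

\begin{quote}
\emph{In a general metric space, how many reports can a randomized mechanism omit while resisting coalitions and keeping a finite approximation ratio?}
\end{quote}

For \(k\ge2\), we show that the answer is at least one and at most an absolute constant.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{No finite ratio for \(2\le k\le n-34\).}
Fix such \(k\) and \(n\) and any \(\rho\).
In Manhattan space of sufficiently large dimension, no group-strategyproof randomized mechanism has ratio at most \(\rho\) (Theorem~\ref{thm:impossibility}).
Thus Equal Cost has no counterpart for general metric spaces, however fast its ratio is allowed to grow with \(n\) and \(k\).
For two facilities and at least \(36\) agents in \(\ell_1\), strengthening strategyproofness to group strategyproofness raises the optimal ratio from at most \(4\) to infinity.
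The conclusion extends to the maximum cost and to every \(L_p\) norm of the costs, since these are within a factor \(n\) of the social cost.

\item \textbf{A constant ratio for \(k=n-1\).}
The \emph{Random-Radius} mechanism draws a radius and omits a uniformly random agent among those who have a neighbor within that radius.
For \(n\ge3\), it is strongly group-strategyproof with ratio at most \(6\) on every metric space (Theorem~\ref{thm:radius}).
Compared with Inverse-Square, this removes the dependence on \(n\) and extends the incentive guarantee to coalitions.
\end{itemize}

The main difficulty in the lower bound is that one agent's cost can be a discontinuous function of another agent's report.
Lemma~\ref{lem:second} shows that a Brouwer-type existence statement holds nevertheless, with group strategyproofness taking the place of continuity.

\paragraph{Closest prior work.}
Tang, Yu, and Zhao \cite{tang} studied one facility in strictly convex spaces.
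They proved that unanimous, translation-invariant, group-strategyproof mechanisms are \(2\)-dictatorial, which gives a lower bound of \(n/2-1\) for that class.
We use two observations that also appear there: an agent's cost is Lipschitz in her own report, and a coalition can force an outcome by merging its reports.
Unbounded ratios were known for deterministic anonymous mechanisms with \(k\ge3\) on the line \cite{ft-power}, for some convex connection costs \cite{ft-concave}, and for strong group strategyproofness with restricted facility sites \cite{caragiannis}.
Theorem~\ref{thm:impossibility} concerns arbitrary randomized mechanisms, linear costs, unrestricted sites, and the weak form of group strategyproofness.

\subsection{Other Related Work}

Several of our tools have precedents in other areas.
Maps that have a unique fixed point under all local operations are known as process functions in the study of causal order \cite{baumeler-wolf,baumeler-tselentis}, and the first two steps of Lemma~\ref{lem:second} are modeled on them.
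Its last step, which passes from contractions to the general case by an algebraic identity, is in the spirit of Milnor's proof of Brouwer's theorem \cite{milnor}.
Extracting shift invariance with Ramsey's theorem is the idea behind spreading models of Banach spaces \cite{brunel}.
Pick the Loser \cite{ft-concave} already chooses the omitted agent by randomly rescaling neighbor distances.
For other facility-location models, see the survey \cite{survey}.

\section{Preliminaries}\label{sec:preliminaries}

Fix a metric space \((\Omega,d)\), a number \(n\) of agents, and a budget \(k<n\).
A mechanism \(f\) maps each profile \(\x\in\Omega^n\) to a distribution over nonempty sets \(F\subseteq\Omega\) of at most \(k\) points.
The expected cost of a point \(z\) under the reports \(\x\) is
\[
 \Phi_{\x}(z)=\E_{F\sim f(\x)}\,d(z,F),
 \qquad\text{where } d(z,F)=\min_{y\in F}d(z,y).
\]
Let \(\SC(F,\x)=\sum_i d(x_i,F)\), and let \(\OPT_k(\x)\) be its infimum over feasible \(F\).
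The mechanism has approximation ratio at most \(\rho\) if \(\sum_i\Phi_{\x}(x_i)\le\rho\,\OPT_k(\x)\) for every \(\x\in\Omega^n\).

In a \emph{deviation from \(\x\) to \(\x'\)}, the true profile is \(\x\) and the reports are \(\x'\).
The \emph{movers} are the agents with \(x_i'\ne x_i\).
Agent \(i\) \emph{gains} if \(\Phi_{\x'}(x_i)<\Phi_{\x}(x_i)\), and \emph{loses} if \(\Phi_{\x'}(x_i)>\Phi_{\x}(x_i)\).

\begin{definition}[Group strategyproofness]
A mechanism is \emph{group-strategyproof} if every deviation with \(\x'\ne\x\) has a mover who does not gain.
It is \emph{strongly group-strategyproof} if every deviation in which some agent gains has a mover who loses.
\end{definition}

We will often use the following special case of group strategyproofness:
\begin{equation}\label{eq:colocated}
 \text{if all movers from \(\x\) to \(\x'\) have true location \(z\), then }\ \Phi_{\x}(z)\le\Phi_{\x'}(z).
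\end{equation}
Each \(\Phi_{\x}\) is \(1\)-Lipschitz.
Hence, by \eqref{eq:colocated}, the truthful cost \(\Phi_{\x}(x_i)\) is \(1\)-Lipschitz in \(x_i\) when the other reports are fixed.

We write \(\ell_1^D\) for \(\R^D\) with the Manhattan distance, \(\ell_1\) for the space of summable sequences, and \(\pos{t}=\max\{t,0\}\).

\section{Two or More Facilities: \texorpdfstring{$2\le k\le n-34$}{2 <= k <= n-34}}\label{sec:impossibility}

\begin{theorem}\label{thm:impossibility}
Let \(k\ge2\), \(n\ge k+34\), and \(\rho\ge1\).
For all sufficiently large \(D\), depending on \(k,n,\rho\), no group-strategyproof randomized \(k\)-facility mechanism for \(n\) agents on \(\ell_1^D\) has approximation ratio at most \(\rho\).
On \(\ell_1\), no such mechanism has a finite ratio.
\end{theorem}

The proof considers profiles in which most agents sit at two \emph{anchors} \(a\) and \(o\).
We find an agent \(B\) near \(a\) and an agent \(B'\) near \(o\) who are ignored, in the sense that the facilities essentially stay at the anchors.
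As \(B\) moves away, the ratio eventually forces the mechanism to react, and the reaction must fall mainly on the opposite anchor \(o\).
The same holds for \(B'\).
Near these thresholds, each of the two can affect the other side at almost no cost to herself, and this yields a profitable joint deviation.

Subsections~\ref{sec:second} and~\ref{sec:invariant} set up the tools.
Subsection~\ref{sec:first-agent} finds \(B\), and Subsection~\ref{sec:threshold} analyzes her threshold.
Subsection~\ref{sec:second-agent} finds \(B'\), and Subsection~\ref{sec:finish} derives the contradiction.

\subsection{A second-solution lemma}\label{sec:second}

\begin{lemma}\label{lem:second}
Let \(L:[0,1]^m\to\R^m\) and \(K>0\).
Suppose that for all \(t\ne t'\) there is an index \(i\) with
\begin{equation}\label{eq:one-sided}
 t_i\ne t_i'
 \quad\text{and}\quad
 L_i(t)-L_i(t')\le K|t_i-t_i'|.
\end{equation}
If \(L_i(0)\le1\) for all \(i\), then there is \(t\ne0\) such that \(L_i(t)<2\) for all \(i\), and \(L_i(t)>1\) whenever \(0<t_i<1\).
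\end{lemma}

\begin{proof}
\emph{Step 1: a two-sided bound.}
Let \(K'=2^mK\).
We show that for all \(t\ne t'\) there is an index \(i\) with
\begin{equation}\label{eq:two-sided}
 t_i\ne t_i'
 \quad\text{and}\quad
 |L_i(t)-L_i(t')|\le K'|t_i-t_i'|.
\end{equation}
Suppose not.
Let \(I=\{i:t_i\ne t_i'\}\), and consider the discrete cube \(\prod_i\{t_i,t_i'\}\).
For \(i\in I\), the function \(L_i\) takes at most \(2^m\) values on this cube.
Hence some open interval between \(L_i(t)\) and \(L_i(t')\), of length greater than \(K|t_i-t_i'|\), contains none of these values.
For a vertex \(v\), let \(b_i(v)=1\) if \(L_i(v)\) is above this interval and \(b_i(v)=-1\) otherwise.
Let \(s_i(v)=1\) if \(v_i=t_i\) and \(s_i(v)=-1\) otherwise.

We claim that, for every nonempty \(J\subseteq I\), every face with free coordinates \(J\), and every \(e\in\{\pm1\}^J\),
\[
 \nu(e):=\sum_{v\in\text{face}}\ \prod_{i\in J}\bigl(s_i(v)\,\ind[b_i(v)=e_i]\bigr)=0.
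\]
If \(e\) and \(e'\) differ in one coordinate, then \(\nu(e)+\nu(e')=0\).
This is immediate for \(|J|=1\), and otherwise follows by induction on \(|J|\), applied to two opposite subfaces.
Thus all the numbers \(|\nu(e)|\) are equal.
If they are nonzero, the face has a vertex \(v\) with \(b_i(v)=1\) for all \(i\in J\) and a vertex \(v'\) with \(b_i(v')=-1\) for all \(i\in J\).
The pair \(v,v'\) violates \eqref{eq:one-sided}, which proves the claim.

The number of vertices with \(s_i(v)=b_i(t)b_i(v)\) for all \(i\in I\) is
\[
 \sum_v\prod_{i\in I}\frac{1+b_i(t)s_i(v)b_i(v)}2 .
\]
Expand the product.
By the claim, only the constant term survives, so the number is \(1\).
But both \(t\) and \(t'\) are such vertices.
This contradiction proves \eqref{eq:two-sided}.

\emph{Step 2: unique solutions.}
Call \(\psi:\R\to[0,1]\) \emph{slow} if it is \(1/(2K')\)-Lipschitz.
We show that, for slow \(\psi_1,\ldots,\psi_m\), the system \(t_i=\psi_i(L_i(t))\) has exactly one solution.
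More precisely, we show by induction on \(j\) that the first \(j\) equations have a unique solution for every choice of \(t_{j+1},\ldots,t_m\).
Fix this choice, and let \(t(s)\) solve the first \(j-1\) equations with \(t_j=s\).
Apply \eqref{eq:two-sided} to \(t(s)\) and \(t(s')\) for \(s\ne s'\).
The index cannot be smaller than \(j\), because the functions \(\psi_i\) are slow.
It is therefore \(j\).
Thus \(s\mapsto\psi_j(L_j(t(s)))\) is a contraction of \([0,1]\) and has a unique fixed point.

\emph{Step 3: a signed count.}
Take an integer \(M\ge2K'\).
For \(0\le r<M\), the function \(\psi^r(c)=(r+\min\{1,\pos{c-1}\})/M\) is slow, and so is every constant function.
Define
\[
 \chi(s,c)=\sum_{r=0}^{M-1}\Bigl(\ind[s=\psi^r(c)]-\ind\bigl[s=\tfrac{r+1}M\bigr]\Bigr).
\]
Then \(\chi(s,c)=0\) for \(c\ge2\), and \(\chi(s,c)=\ind[s=0]-\ind[s=1]\) for \(c\le1\).
Expanding the product and applying Step 2 to every term gives
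\[
 \sum_{t\in[0,1]^m}\prod_{i=1}^m\chi(t_i,L_i(t))=(M-M)^m=0,
\]
where only finitely many summands are nonzero.
The point \(t=0\) contributes \(1\).
Hence some \(t\ne0\) has a nonzero summand, and this \(t\) has the required properties.
\end{proof}

We apply the lemma as follows.
A \emph{player} is a set of agents who report a common point moving along an injective Lipschitz path, parametrized by \([0,1]\).
Different players are disjoint, and all other reports are fixed.
A player's \emph{loss} \(L_i\) is her truthful cost minus a Lipschitz function of her own parameter, divided by a positive constant.
Group strategyproofness and the Lipschitz property of \(\Phi_{\x}\) give \eqref{eq:one-sided} for some finite \(K\).

\subsection{Reduction to an invariant scheme}\label{sec:invariant}

Let \(V=L_1(\R)^6\), normed by the sum of the six \(L_1\) norms.
For \(y\in L_1(\R)\), write \((\sigma_\varphi y)(t)=y(t-\varphi)\).
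Let \(\sigma^j_\varphi\) be the isometry of \(V\) that applies \(\sigma_\varphi\) to component \(j\).
It acts on profiles agent by agent, and it fixes every point whose \(j\)-th component is zero.

\begin{lemma}\label{lem:invariant}
If Theorem~\ref{thm:impossibility} fails, then there are a constant \(\rho\ge1\) and functions \(\Phi_{\x}:V\to[0,\infty)\), indexed by \(\x\in V^{36}\), with the following properties.
\begin{enumerate}
\item[(S1)] Every deviation with \(\x'\ne\x\) has a mover who does not gain.
\item[(S2)] \(\Phi_{\x}(x_i)\le\rho\,\SC(F,\x)\) for every \(i\) and every set \(F\subseteq V\) of one or two points.
\item[(S3)] \(\Phi_{\sigma^j_\varphi\x}(\sigma^j_\varphi z)=\Phi_{\x}(z)\) for all \(j,\varphi,\x,z\).
\item[(S4)] On every finite subset of \(V\), each \(\Phi_{\x}\) is a limit of functions \(z\mapsto\E\,d(z,F)\), where \(F\subseteq V\) is a random set of one or two points.
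\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{app:invariant}, occupies \(k-2\) facilities with remote agents and then applies Ramsey's theorem.
For the rest of this section, fix such a family \(\Phi\).
It satisfies \eqref{eq:colocated} and the Lipschitz properties of Section~\ref{sec:preliminaries}.

Let \(w(t)=\frac14(1+\cos\frac{\pi t}2)\) for \(|t|\le2\) and \(w(t)=0\) otherwise.
Let \(h=-w'\), so that \(\|w\|=\|h\|=1\).
The anchors are
\[
 a=(w,w,w,0,0,0),\qquad o=(0,0,0,w,w,w),
\]
at distance \(6\).
For a profile \(\x\), put
\[
 \alpha(\x)=\Phi_{\x}(a),\qquad \beta(\x)=\Phi_{\x}(o),\qquad \eta(\x)=\alpha(\x)+\beta(\x).
\]
The \emph{home} of an index \(j\) is \(a\) if \(j\le3\) and \(o\) if \(j\ge4\).
Let \(z_j(u,\varphi)\) be the home of \(j\) with its \(j\)-th component replaced by \(\sigma_\varphi(w+uh)\).
Its distance from the home is
\[
 R(u,\varphi)=\|\sigma_\varphi(w+uh)-w\|\le u+|\varphi|\qquad(u\ge0).
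\]
The points \(z_j(u):=z_j(u,0)\) form a unit-speed ray.
Since \(\sigma_\varphi w\approx w+\varphi h\), a small shift moves the home along this ray and fixes the other anchor.

Set \(U=1000\rho^2\).
A \emph{position} is a pair \(p=(u,\varphi)\in[\frac13,U]\times[0,\varphi_*]\), where \(\varphi_*\) is given by the next lemma.
The \emph{saving} at \(p\), relative to being served at \(a\), is
\[
 G_{\x}(p)=R(p)-\Phi_{\x}(z_1(p)).
\]

\begin{lemma}\label{lem:geometry}
There are \(C\ge1\) and \(\varphi_*\in(0,1]\), depending only on \(\rho\), such that the following statements hold for every profile \(\x\) and all positions \(p=(u,\varphi)\), \(p'=(u',\varphi')\).
Here \(\bar\varphi=\max\{\varphi,\varphi'\}\).
\begin{enumerate}
\item[(a)] For \(u_1,u_2,u_3\in[0,\frac13]\), we have \(\sum_{j\le3}\bigl(\Phi_{\x}(z_j(u_j))-u_j\bigr)\ge\alpha(\x)-\frac12\beta(\x)\).
\item[(b)] The function \(s\mapsto R(u,s)-s/2\) is nondecreasing on \([-\varphi_*,\varphi_*]\).
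\item[(c)] \(-\alpha(\x)\le G_{\x}(p)\le\max\{1,R(p)\}\,\eta(\x)\).
\item[(d)] If \(u'\ge u\), then \(G_{\x}(p')\ge G_{\x}(p)-C\bar\varphi\).
\item[(e)] \(|G_{\x}(p)-G_{\x}(p')|\le C|u-u'|\,\eta(\x)+C\sqrt{\bar\varphi}\,(\eta(\x)+\bar\varphi)\).
\end{enumerate}
The symmetric statements hold for the other rays and for the anchor \(o\).
\end{lemma}

These estimates do not use incentives.
They are proved in Appendix~\ref{app:geometry}.

\subsection{An ignored agent near one anchor}\label{sec:first-agent}

\begin{lemma}\label{lem:first-agent}
There is a profile with \(\eta=0\) in which one agent reports \(z_j(\frac13)\) for some \(j\), every other agent reports \(a\) or \(o\), and each anchor is reported by at least five agents.
\end{lemma}

\begin{proof}
Fix an ordering of the \(36\) agents and an integer \(r\in\{0,\ldots,30\}\).
Put the first \(r\) agents at \(a\) and the last \(30-r\) at \(o\).
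The six agents in between are players.
The \(j\)-th of them reports \(z_j(u_j)\), where \(u_j\) runs from \(0\) to \(\frac13\).
Her loss is \((\Phi_{\x}(z_j(u_j))-u_j)/\lambda\), for some \(\lambda>0\).
In the initial profile both anchors have cost zero by (S2), so all losses are zero.

Let \(\x\) be the profile given by Lemma~\ref{lem:second}.
Some player has \(u_j=\frac13\).
Otherwise, every player with \(u_j>0\) has cost greater than \(u_j\), and all of them gain by deviating to the initial profile.
Moreover, adding the two versions of Lemma~\ref{lem:geometry}(a) gives \(\eta(\x)<24\lambda\).
Choose an index \(j\) for which \(u_j=\frac13\) occurs with arbitrarily small \(\lambda\), and call this player \(B\).

For \(0\le c\le35\), let \(\y_c\) be the profile in which \(B\) reports \(z_j(\frac13)\), the first \(c\) other agents report \(a\), and the rest report \(o\).
The movers from \(\y_{r+5}\) to \(\x\) are all at \(a\), and the movers from \(\y_r\) to \(\x\) are all at \(o\).
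Using \eqref{eq:colocated} and letting \(\lambda\to0\), we get
\begin{equation}\label{eq:good}
 \alpha(\y_{r+5})=0\qquad\text{and}\qquad\beta(\y_r)=0.
\end{equation}

The sequence \((\y_c)\) is determined by \(B\), \(j\), and the ordering of the other \(35\) agents.
There are \(6\cdot36!\) such triples, and a triple together with \(r\) determines the original ordering.
Since there are \(31\cdot36!\) choices of the ordering and \(r\), some triple satisfies \eqref{eq:good} for six different values of \(r\).
Two of these values satisfy \(r+5\le r'\).
By \eqref{eq:colocated}, \(\alpha(\y_c)\) is nonincreasing in \(c\).
Thus \(\alpha(\y_{r'})=\beta(\y_{r'})=0\), and \(5\le r'\le30\).
\end{proof}

By permuting the six components, and exchanging the anchors if necessary, we may assume \(j=1\).
Let \(B\) be the exceptional agent, let \(A\) be the set of agents at \(a\), and let \(T\) be the set of agents at \(o\).

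\subsection{Thresholds}\label{sec:threshold}

A profile is \emph{standard} if all of \(A\) report \(a\), agent \(B\) reports \(z_1(p)\) for a position \(p\), and all of \(T\) report points with first component zero.
We then say that \(B\) is at \(p\), and write \(g(\x)=G_{\x}(p)\) for her saving.
With the other reports fixed, \(g\) is \(2\)-Lipschitz in her report.

The next lemma lets the agents in \(A\) pass part of a gain to \(B\).

\begin{lemma}\label{lem:relay}
Let \(\x,\x'\) be standard profiles with \(2\alpha(\x')+2\pos{g(\x)}<\varphi_*\) and
\begin{equation}\label{eq:relay}
 \alpha(\x)>3\alpha(\x')+2\pos{g(\x)}.
\end{equation}
Then, for some \(s>0\), every agent in \(A\cup\{B\}\) gains in the deviation from \(\x\) to \(\sigma_s^1\x'\).
The shift changes neither the reports nor the costs of the agents in \(T\).
\end{lemma}

\begin{proof}
Take \(s\) slightly larger than \(2\alpha(\x')+2\pos{g(\x)}\).
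By (S3), the point \(\sigma_s^1a\) has cost \(\alpha(\x')\) after the deviation.
Thus the agents in \(A\) pay at most \(\alpha(\x')+s<\alpha(\x)\).
If \(B\) is at \((u,\varphi)\) in \(\x\), then by Lemma~\ref{lem:geometry}(b) she pays at most
\[
 \alpha(\x')+R(u,\varphi-s)\le\alpha(\x')+R(u,\varphi)-s/2<R(u,\varphi)-g(\x).
\]
The last assertion follows from (S3).
\end{proof}

In this situation we say that \emph{the side of \(a\) profits from \(\x\to\x'\)}.

From now on, implicit constants in \(O(\cdot)\) depend only on \(\rho\).
We fix \(\delta>0\) sufficiently small in terms of these constants, and we use a scale \(\ell\in(0,\delta^4]\).
Whenever we apply Lemma~\ref{lem:relay}, both \(\alpha(\x')\) and \(\pos{g(\x)}\) are \(O(\ell)\), so only \eqref{eq:relay} needs checking.
If \(|u-u'|\le\delta^2\) and \(\varphi,\varphi'\le11\ell\), then Lemma~\ref{lem:geometry}(e) gives
\begin{equation}\label{eq:flat}
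 |G_{\x}(u,\varphi)-G_{\x}(u',\varphi')|\le C_1\delta^2(\eta(\x)+\ell),
\end{equation}
where \(C_1\) depends only on \(\rho\).

\begin{lemma}\label{lem:threshold}
Let \(W\) be a standard profile with \(\eta(W)\le\delta\ell\) and with \(B\) at \(p_0=(u_0,\varphi_0)\), where \(\varphi_0\le\ell\).
Suppose that moving \(B\) to a position \(p^+=(u^+,0)\) with \(u_0\le u^+\le u_0+\delta^2\) makes \(\eta\ge\ell/\delta\).
Then there is \(p_1\) on the segment from \(p_0\) to \(p^+\) such that moving \(B\) to \(p_1\) gives a profile \(P\) with
\[
 g(P)\le O(\delta\ell),\qquad \alpha(P)\le O(\delta\ell),\qquad \beta(P)\ge\frac{\ell}{2\delta}.
\]
\end{lemma}

\begin{proof}
Let \(\gamma=\pos{g(W)}+2C_1\delta\ell\), which is \(O(\delta\ell)\) by Lemma~\ref{lem:geometry}(c).
If \(g\le\gamma\) when \(B\) is at \(p^+\), take \(p_1=p^+\).
Otherwise, use continuity to choose \(p_1\) with \(g(P)=\gamma\).
In the second case, \eqref{eq:colocated} and \eqref{eq:flat} give
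\[
 g(W)\ge G_P(p_0)\ge\gamma-C_1\delta^2(\eta(P)+\ell).
\]
Hence \(g(P)\le\gamma\) and \(\eta(P)\ge\ell/\delta\) in both cases.
By (S1), the side of \(a\) cannot profit from \(P\to W\).
Therefore \(\alpha(P)\le3\alpha(W)+2\gamma\), and the bound on \(\beta(P)\) follows.
\end{proof}

Given \(W\) and \(P\) as in Lemma~\ref{lem:threshold}, we define two \emph{threshold players}.
\begin{itemize}
\item The set \(A\) reports \(\sigma^1_{-s}a\), where \(s\) runs from \(0\) to \(10\ell\).
Its loss is its cost divided by \(\ell\).
\item Agent \(B\) reports \(z_1(\hat p)\), where \(\hat p=(u,\varphi)\) runs along the segment from \(p_0\) to \(p_1\).
Her loss is her cost minus \(R(\hat p)\), divided by \(2\ell\).
\end{itemize}
Both losses are at most \(1\) at \(W\).
Applying \(\sigma^1_s\) \emph{normalizes} the profile: it becomes standard, with \(B\) at \((u,\varphi+s)\), and no agent's truthful cost changes.

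\begin{lemma}\label{lem:states}
Apply Lemma~\ref{lem:second}, with initial profile \(W\), to the threshold players and to further players from \(T\) whose reports have first component zero.
Let \(\x\) be the resulting profile after normalization.
Then \(\alpha(\x)<2\ell\), and the side of \(a\) is in one of the following states:
\begin{itemize}
\item \emph{inner:} \(s=0\) and \(\hat p=p_0\);
\item \emph{outer:} \(s=0\) and \(\hat p=p_1\);
\item \emph{favored:} \(s>0\) and \(g(\x)>\ell/4\);
\item \emph{wasteful:} \(s>0\), \(g(\x)\le\ell/4\), and \(\alpha(\x)>\ell\).
\end{itemize}
If it is favored and \(\eta(\x)<9\ell\), then \(B\) gains in the deviations from \(W\) to \(\x\) and from \(P\) to \(\x\).
If it is wasteful, then it profits from \(\x\to\x'\) for every standard \(\x'\) with \(\alpha(\x')\le\ell/6\).
\end{lemma}

\begin{proof}
The loss of \(A\) is less than \(2\), so \(\alpha(\x)<2\ell\).
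If \(s=0\), the loss of \(B\) is at most \(\alpha(\x)/(2\ell)<1\), so \(\hat p\) is an endpoint.
If \(0<s<10\ell\), then \(\alpha(\x)>\ell\).
If \(s=10\ell\), then Lemma~\ref{lem:geometry}(b) and the bound on the loss of \(B\) give \(g(\x)>5\ell-4\ell=\ell\).
Thus the four states are exhaustive.

In the favored state, \eqref{eq:flat} shows that \(G_{\x}(p_0)\) and \(G_{\x}(p_1)\) exceed \(\ell/8\), whereas \(g(W)\) and \(g(P)\) are at most \(O(\delta\ell)\).
In the wasteful state, \eqref{eq:relay} holds.
\end{proof}

\subsection{An ignored agent near the other anchor}\label{sec:second-agent}

\begin{lemma}\label{lem:second-agent}
There are \(\bar u\le211\rho\) and \(b>0\) with the following properties.
\begin{enumerate}
\item[(i)] Every standard profile with \(B\) at \((\bar u,0)\) has \(\beta\ge b\).
\item[(ii)] For every \(\eps>0\), there is a standard profile with \(\eta\le\eps\) in which \(B\) is at \((u,\varphi)\) with \(u\le\bar u\) and \(\varphi\le\eps\), one agent \(B'\in T\) reports \(z_j(\frac13)\) for some \(j\ge4\), and the rest of \(T\) report \(o\).
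\end{enumerate}
\end{lemma}

\begin{proof}
Put all of \(T\) at \(o\) and put \(B\) at \((u,0)\).
By (S2) with \(F=\{a,z_1(u)\}\), her cost is at most \(35\cdot6\rho=210\rho\).
If \(\eta=0\), her cost is \(u\) by Lemma~\ref{lem:geometry}(c).
Thus the set of \(u\in[\frac13,U]\) with \(\eta=0\) is bounded by \(210\rho\), and it contains \(\frac13\) by Lemma~\ref{lem:first-agent}.
Choose \(u_0\) in this set such that \(u_0+\delta^2\) is not in it, and let \(W\) be the profile with \(B\) at \((u_0,0)\).

Apply Lemma~\ref{lem:threshold} with \(u^+=u_0+\delta^2\) and a sufficiently small scale.
Let \((\bar u,0)\) be the resulting position and let \(b>0\) be the resulting value of \(\beta\).
Statement (i) follows from \eqref{eq:colocated}.

For (ii), let \(\ell\le\min\{\delta b,\delta^4\}\) be arbitrary.
Apply Lemma~\ref{lem:threshold} again with \(u^+=\bar u\), obtaining \(p_1=(u_1,0)\) and \(P\).
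We use the two threshold players and three agents of \(T\), called \emph{guards}.
For \(j=4,5,6\), guard \(j\) reports \(z_j(v_j)\), where \(v_j\) runs from \(0\) to \(\frac13\).
Her loss is her cost minus \(v_j\), divided by \(\ell\).
Let \(\x\) be the normalized profile from Lemma~\ref{lem:states}, with \(B\) at \(p=(u,s)\).
Lemma~\ref{lem:geometry}(a) gives
\begin{equation}\label{eq:small}
 \alpha(\x)<2\ell,\qquad \beta(\x)<7\ell<\beta(P).
\end{equation}

\paragraph{Some guard has \(v_j=\frac13\).}
In the deviation from \(P\) to \(\x\), all guards gain by \eqref{eq:small}.
By (S1), agent \(B\) must be a mover who does not gain.
Hence the side of \(a\) is neither outer nor favored.
Suppose that every \(v_j<\frac13\).
Then each guard with \(v_j>0\) has cost greater than \(v_j\), and she gains in the deviation from \(\x\) to \(W\).
If the side of \(a\) is inner, it need not move, and some guard has \(v_j>0\).
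If it is wasteful, it profits from \(\x\to W\).
Both cases contradict (S1).
Let \(B'\) be a guard with \(v_j=\frac13\).

\paragraph{Returning the other guards to \(o\).}
For a position \(p'\), let \(\y(p')\) be the standard profile with \(B\) at \(p'\), agent \(B'\) at \(z_j(\frac13)\), and the rest of \(T\) at \(o\).
By \eqref{eq:colocated}, we have \(\beta(\y(p))\le\beta(\x)<7\ell\).
It remains to bound \(\alpha(\y(p))\).

Applying (S1) to the deviation from \(P\) to \(\y(p')\) shows that
\begin{equation}\label{eq:no-gift}
 \beta(\y(p'))<\beta(P)
 \quad\Longrightarrow\quad
 p'\ne p_1\ \text{ and }\ G_{\y(p')}(p_1)\le g(P).
\end{equation}
With \(p'=p\), this and Lemma~\ref{lem:geometry}(d) give \(g(\y(p))\le O(\ell)\).
The points \(z_1(p)\) and \(z_1(u,0)\) are at distance \(O(\ell)\).
Hence \(g(\y(u,0))\le C_2\ell\) for a constant \(C_2\ge1\) depending only on \(\rho\).

By continuity, there is \(u'\in[u,u_1]\) such that \(\y'=\y(u',0)\) satisfies \(g(\y')\le C_2\ell\), with equality unless \(u'=u_1\).
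If equality holds, then \(G_{\y'}(p_1)\ge C_2\ell>g(P)\) by Lemma~\ref{lem:geometry}(d).
In either case, \eqref{eq:no-gift} gives \(\beta(\y')\ge\beta(P)>\beta(\x)\).
The guards other than \(B'\) therefore gain in the deviation from \(\y'\) to \(\x\).
By (S1), the side of \(a\) cannot profit from \(\y'\to\x\), so
\[
 \alpha(\y')\le3\alpha(\x)+2C_2\ell=O(\ell).
\]
It also cannot profit from \(\y(p)\to\y'\), where no agent of \(T\) moves.
Thus \(\alpha(\y(p))=O(\ell)\).
Since \(s\le10\ell\) and \(\ell\) can be arbitrarily small, the profile \(\y(p)\) proves (ii).
\end{proof}

\subsection{Completing the proof}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:impossibility}]
Put \(\eps_r=\eps\delta^{-2r}\), where \(\eps\) is so small that \(\eps_r<\min\{b,\frac12,\delta^5\}\) for all \(r\le2U/\delta^2+1\).
Take the profile from Lemma~\ref{lem:second-agent}(ii).
The two sides now have the same form.
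Subsection~\ref{sec:threshold} applies to the side of \(o\), with \(T\setminus\{B'\}\), \(B'\), and component \(j\) in place of \(A\), \(B\), and component \(1\).
We write \(G'\) and \(g'\) for the savings on that side.
A shift on one side does not affect the other side, so Lemma~\ref{lem:relay} can be used on both sides in the same deviation.

\paragraph{Reaching both thresholds.}
We keep \(B\) at positions \((u,\varphi)\) with \(u\le\bar u\), and \(B'\) at positions \((v,0)\).
If \(B\) is at \((\bar u,0)\), then \(\eta\ge b\).
If \(v=U\), then (S2) with \(F=\{a,z_j(U)\}\) bounds the cost of \(B'\) by \(\rho(210+211\rho+1)<U/2\).
In that case \(\eta>\frac12\) by Lemma~\ref{lem:geometry}(c).

Starting with \(r=0\), suppose that the current profile has \(\eta\le\eps_r\).
Consider two moves: send \(B\) to \((\min\{u+\delta^2,\bar u\},0)\), or send \(B'\) to \((\min\{v+\delta^2,U\},0)\).
If one of them gives \(\eta<\eps_{r+1}\), make it and increase \(r\).
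By the choice of \(\eps\), no move that is made reaches \(\bar u\) or \(U\).
Hence the process stops after at most \(2U/\delta^2\) moves.

Let \(W\) be the final profile, with \(B\) at \(p_0\) and \(B'\) at \(p_0'\), and let \(\ell=\eps_r/\delta\).
The hypotheses of Lemma~\ref{lem:threshold} hold on both sides.
We obtain a profile \(P\) by moving \(B\) to \(p_1\), and a profile \(Q\) by moving \(B'\) to \(p_1'\), such that
\begin{equation}\label{eq:corner}
 g(P),\ \alpha(P),\ g'(Q),\ \beta(Q)\le O(\delta\ell),
 \qquad
 \beta(P),\ \alpha(Q)\ge\frac\ell{2\delta}.
\end{equation}

Apply Lemma~\ref{lem:second} to the four threshold players, and normalize on both sides.
Let \(\x\) be the resulting profile, with \(B\) at \(p\).
By Lemma~\ref{lem:states}, \(\eta(\x)<4\ell\), and each side is in one of the four states.
The sides are not both inner.
By Lemma~\ref{lem:geometry}(c), \(g(\x)\) and \(g'(\x)\) are at most \(O(\ell)\).
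We rule out every combination of states.

\paragraph{Case 1: some side is outer.}
Say it is the side of \(o\).
Then \(\x\) and \(Q\) differ only in the report of \(B\).
By Lemma~\ref{lem:geometry}(d) and \eqref{eq:colocated},
\begin{equation}\label{eq:gQ}
 g(Q)\le G_Q(p)+O(\ell)\le g(\x)+O(\ell)\le O(\ell).
\end{equation}
Since \(\alpha(Q)\ge\ell/(2\delta)\), the side of \(a\) profits from \(Q\to\x\).
No other agent moves, which contradicts (S1).

\paragraph{Case 2: each side is inner or favored.}
In the deviation from \(W\) to \(\x\), every mover is \(B\) or \(B'\) and belongs to a favored side.
Every mover gains by Lemma~\ref{lem:states}, which contradicts (S1).

\paragraph{Case 3: each side is inner or wasteful.}
Every wasteful side profits from \(\x\to W\), and an inner side need not move.
This again contradicts (S1).

\paragraph{Case 4: one side is favored and the other is wasteful.}
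Say the side of \(a\) is favored.
The side of \(o\) profits from \(\x\to Q\), because \(\beta(Q)\le\ell/6\).
By (S1), agent \(B\) does not gain in this deviation.
Thus \(G_Q(p)\le g(\x)\), and \eqref{eq:gQ} holds again.

By \eqref{eq:corner} and \eqref{eq:gQ}, the side of \(a\) profits from \(Q\to P\).
Hence \(B'\) does not gain in that deviation, and Lemma~\ref{lem:geometry}(d) gives
\[
 g'(P)\le G'_P(p_1')+O(\ell)\le g'(Q)+O(\ell)\le O(\ell).
\]
Since \(\beta(P)\ge\ell/(2\delta)\), the side of \(o\) now profits from \(P\to\x\).
Agent \(B\) also gains in this deviation, because her side is favored.
This contradicts (S1).

Thus no family as in Lemma~\ref{lem:invariant} exists, and the theorem follows.
\end{proof}

\section{Multiple Facilities: \texorpdfstring{$k=n-1$}{k=n-1}}\label{sec:radius}

We now turn to one omitted report in an arbitrary metric space.
For a profile of distinct reports, let \(d_i=\min_{j\ne i}d(x_i,x_j)\).
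Sort these numbers as \(d_{(1)}\le\cdots\le d_{(n)}\).
The two smallest are equal, and we denote their value by \(d_*\).
Define
\[
 \Gamma(t)=\frac5{3+2t},\qquad
 K(s)=\prod_{j=3}^n\min\left\{1,\frac{d_{(j)}}s\right\}^{1/5},\qquad
 m(s)=|\{j:d_j\le s\}|.
\]

\begin{definition}[Random-Radius mechanism]
If two reports coincide, open a facility at every distinct report.
Otherwise, draw a radius \(\tau\ge d_*\) with
\[
 \Pr[\tau>s]=\Gamma(s/d_*)\,K(s)\qquad(s\ge d_*).
\]
Omit an agent chosen uniformly from \(\{i:d_i\le\tau\}\), and open facilities at the other \(n-1\) reports.
\end{definition}

The slowly decaying factor \(\Gamma\) limits the effect of a misreport.
The factor \(K\) prevents agents at many different scales from each adding a constant to the ratio.

\begin{theorem}\label{thm:radius}
For every metric space and every \(n\ge3\), the Random-Radius mechanism for \(k=n-1\) is strongly group-strategyproof and has approximation ratio at most \(6\).
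\end{theorem}

We have \(-t\Gamma'(t)=\Gamma(t)-\frac35\Gamma(t)^2\), and \(-sK'(s)=K(s)(m(s)-2)/5\) for almost every \(s\ge d_*\).
Hence agent \(i\) is omitted with probability
\begin{equation}\label{eq:omit}
 p_i=\int_{d_i}^\infty K(s)\,\omega\bigl(\Gamma(s/d_*),m(s)\bigr)\frac{ds}s,
 \qquad
 \omega(\gamma,m)=\frac\gamma5\left(1+\frac{3(1-\gamma)}m\right).
\end{equation}
For \(\gamma\in[0,1]\), the function \(\omega\) is nonincreasing in \(m\).
When \(m\ge3\), it is also nondecreasing in \(\gamma\), and \(\omega\le\min\{\frac15,\frac25\gamma\}\).
Moreover, \(0<p_i<\frac12\), because \(m(\tau)\ge2\) always and \(m(\tau)=n\ge3\) with positive probability.

\subsection{Approximation ratio}

\begin{proof}[Proof of Theorem~\ref{thm:radius}: approximation]
If two reports coincide, the social cost is zero.
Otherwise, some two agents share a facility in any solution, so \(\OPT_{n-1}\ge d_*\).
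The expected social cost is \(\sum_ip_id_i\), and a closest pair contributes at most \(d_*\) to this sum.
When \(m(s)\ge3\), we have \(\omega\le\frac25\Gamma(s/d_*)\le d_*/s\).
Bounding \(d_i\) by \(s\) inside \eqref{eq:omit}, we see that the other agents contribute at most
\[
 d_*\int_{d_*}^\infty K(s)(m(s)-2)\frac{ds}s=-5d_*\int_{d_*}^\infty K'(s)\,ds=5d_*. \qedhere
\]
\end{proof}

\subsection{Strong group strategyproofness}

Fix an agent \(i\).
List the ratios \(d_j/d_i\) for \(j\ne i\), delete one copy of the smallest, and sort the rest as \(v=(v_1\le\cdots\le v_{n-2})\).
The deleted ratio is \(\min\{1,v_1\}\), since the minimum of all the \(d_j\) is attained twice.
Thus \(p_i\) is a function \(p(v)\), and \eqref{eq:omit} defines this function for every sorted positive vector \(v\).
Put
\[
 q(v)=1-2p(v)\in(0,1),\qquad \Psi(q)=\frac q{2-q}.
\]

\begin{lemma}\label{lem:sensitivity}
If \(\lambda>1\) and \(v\le\lambda v'\) coordinatewise, then \(\lambda\Psi(q(v))>\Psi(q(v'))\).
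\end{lemma}

\begin{proof}
We first show that \(p\) is nondecreasing.
Normalize \(d_i=1\).
Then \(d_*=\min\{1,v_1\}\), the product \(K\) runs over \(\max\{1,v_1\},v_2,\ldots,v_{n-2}\), and \(m(s)=2+|\{j:v_j\le s\}|\) for \(s\ge1\).
Increasing \(v\) can only increase \(K(s)\) and \(\Gamma(s/d_*)\), and can only decrease \(m(s)\).
The value of \(\Gamma\) changes only if \(v_1<1\) initially, in which case \(m(s)\ge3\) initially.
Changing \(\Gamma\) first and \(m\) second shows that the integrand in \eqref{eq:omit} does not decrease.

Next, regard \(p\) and \(q\) as functions of \(y\) along the curve \(e^yv'\).
They are continuous and piecewise smooth.
We claim that, outside finitely many points,
\begin{equation}\label{eq:logistic}
 -\frac{dq}{dy}<q-\frac{q^2}2.
\end{equation}

Suppose first that \(e^yv_1'>1\).
Then agent \(i\) is always eligible for omission, and
\[
 q=\E\left[1-\frac2{m(\tau)}\right]
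 =\sum_{j=1}^{n-2}\left(\frac2{j+1}-\frac2{j+2}\right)\Pr[\tau\ge e^yv_j']
 =\sum_{j=1}^{n-2}c_j\,\Gamma(e^yv_j').
\]
The coefficients \(c_j\ge0\) do not depend on \(y\), and their sum is at most \(1\).
The identity for \(\Gamma'\) and Cauchy--Schwarz give \(-dq/dy\le q-\frac35q^2\).

Now suppose that \(e^yv_1'<1\).
Rescaling \eqref{eq:omit} by \(e^{-y}\) gives
\[
 p=\int_{e^{-y}}^\infty\left(\frac{e^{-y}}s\right)^{1/5}\kappa(s)\frac{ds}s,
\]
where \(\kappa\) does not depend on \(y\).
In this case \(m\ge3\) on the whole range of integration, so \(\kappa\le\frac15\) and \(q\ge\frac13\).
Differentiating gives \(dp/dy\le(1-p)/5\), that is, \(-dq/dy\le(1+q)/5\).
This is less than \(q-q^2/2\) at \(q=\frac13\) and at \(q=1\), and hence on \([\frac13,1]\) by concavity.

This proves \eqref{eq:logistic}, which says that \(\frac d{dy}\log\Psi(q)>-1\).
Integrating from \(0\) to \(\log\lambda\) and using monotonicity yields \(\Psi(q(v))\ge\Psi(q(\lambda v'))>\Psi(q(v'))/\lambda\).
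\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}: incentives]
If two true locations coincide, all truthful costs are zero and nobody can gain.
Otherwise, consider a deviation from \(\x\) to \(\x'\) in which no mover loses.
We show that \(\x\) and \(\x'\) have the same set of reports.
The mechanism is anonymous, so nobody then gains.

For every \(j\), some report of \(\x'\) lies in the open ball of radius \(d_j/2\) around \(x_j\).
This is clear for a non-mover.
For a mover, it holds because her new cost is at most \(p_jd_j<d_j/2\).
These \(n\) balls are disjoint, so each contains exactly one report.
By anonymity, we may relabel the reports so that \(x_j'\) lies in the ball around \(x_j\).
Non-movers keep their labels.

Let \(\eps=\max_jd(x_j,x_j')/d_j<\frac12\), and suppose that \(\eps>0\).
Let \(i\) attain the maximum, so that \(i\) is a mover, and normalize \(d_i=1\).
For \(j\ne l\),
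\[
 |d(x_j',x_l')-d(x_j,x_l)|\le\eps(d_j+d_l)\le2\eps\,d(x_j,x_l).
\]
Hence the new nearest-neighbor distances satisfy \((1-2\eps)d_j\le d_j'\le(1+2\eps)d_j\).
Put \(r=\pos{d_i'-1}\le2\eps\).
Let \(q=1-2p_i\) and \(q'=1-2p_i'\) be the values for agent \(i\) before and after the deviation.
Lemma~\ref{lem:sensitivity} applies with \(\lambda=(1+r)/(1-2\eps)\) and gives
\begin{equation}\label{eq:sensitive}
 (1+r)\,q\,(2-q')>H(2-q),
 \qquad\text{where } H=(1-2\eps)q'.
\end{equation}

If \(x_i'\) receives a facility, agent \(i\) pays \(\eps\).
Every other report \(x_l'\) is at distance at least \(d(x_i,x_l)-\eps d_l\ge1-\eps\) from \(x_i\), and also at least \(d_i'-\eps\).
So if \(x_i'\) is omitted, she pays at least \(1+r-\eps\).
Since she does not lose, \((1-p_i')\eps+p_i'(1+r-\eps)\le p_i\).
This rearranges to
\[
 q\le H-(1-q')r.
\]
Using \(r\le2\eps\), we deduce
\[
 2-q\ge2-q'+r,
 \qquad
 (1+r)q\le H+r(H-1+q').
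\]
Also, \((2-q')(H-1+q')-H=(1-q')(H-2+q')\le0\).
Therefore
\[
 (1+r)\,q\,(2-q')\le H(2-q')+rH\le H(2-q),
\]
which contradicts \eqref{eq:sensitive}.
Thus \(\eps=0\), as required.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For \(k\ge2\) facilities in general metric spaces, resistance to coalitions depends on the number \(n-k\) of omitted reports.
With one omitted report, Random-Radius is strongly group-strategyproof and has ratio at most \(6\).
With \(34\) or more, no group-strategyproof mechanism on \(\ell_1\) has a finite ratio.
An extension of omission rules to all \(n\) and \(k\) on arbitrary metric spaces must therefore give up group strategyproofness.

We do not know where the transition occurs in the range \(2\le n-k\le33\).
The constant \(34\) comes from the counting step in Lemma~\ref{lem:first-agent}.
The lower bound also leaves open spaces of fixed dimension and Euclidean spaces.
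Large dimension is needed for Lemma~\ref{lem:invariant}, and the Manhattan distance is needed for the linear estimate in Lemma~\ref{lem:geometry}(a).
Finally, we do not claim that \(6\) is tight, and the best ratio for \(k=n-1\) is unknown.

\section*{AI Use Statement}
The results, proofs, and text of this paper were produced by an AI system.
They have not been independently refereed or formally verified.

\begin{thebibliography}{99}

\bibitem{aziz}
H.~Aziz, S.~Mackenzie, and M.~Suzuki.
Anchoring for truthfulness: The Random-Anchor Volume mechanism for multi-facility location.
arXiv:2608.16550, 2026.

\bibitem{baumeler-tselentis}
\"A.~Baumeler and E.~Tselentis.
Equivalence of grandfather and information antinomy under intervention.
arXiv:2004.12921, 2020.

\bibitem{baumeler-wolf}
\"A.~Baumeler and S.~Wolf.
Device-independent test of causal order and relations to fixed-points.
\emph{New Journal of Physics}, 18, 2016.

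\bibitem{brunel}
A.~Brunel and L.~Sucheston.
On \(B\)-convex Banach spaces.
\emph{Mathematical Systems Theory}, 7, 1974.

\bibitem{caragiannis}
I.~Caragiannis, R.~LeGrand, E.~Markakis, and E.~Pountourakis.
An impossibility result for strongly group-strategyproof multi-winner approval-based voting.
arXiv:2402.08746, 2024.

\bibitem{survey}
H.~Chan, A.~Filos-Ratsikas, B.~Li, M.~Li, and C.~Wang.
Mechanism design for facility location problems: A survey.
In \emph{IJCAI}, 2021.

\bibitem{clw}
H.~Chan, J.~Lin, and C.~Wang.
Randomized strategyproof facility location: Two facilities and beyond.
arXiv preprint, August 2026.

\bibitem{escoffier}
B.~Escoffier, L.~Gourv\`es, N.~K.~Thang, F.~Pascual, and O.~Spanjaard.
Strategy-proof mechanisms for facility location games with many facilities.
In \emph{ADT}, 2011.

\bibitem{ft-concave}
D.~Fotakis and C.~Tzamos.
Strategyproof facility location for concave cost functions.
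In \emph{EC}, 2013. arXiv:1305.3333.

\bibitem{ft-power}
D.~Fotakis and C.~Tzamos.
On the power of deterministic mechanisms for facility location games.
\emph{ACM Transactions on Economics and Computation}, 2(4), 2014.

\bibitem{jia}
J.~Jia.
Product gap mechanisms for multi-facility location.
arXiv:2608.19633, 2026.

\bibitem{lu}
P.~Lu, X.~Sun, Y.~Wang, and Z.~A.~Zhu.
Asymptotically optimal strategy-proof mechanisms for two-facility games.
In \emph{EC}, 2010.

\bibitem{ma}
M.~Ma and B.~Peng.
Breaking the 4-approximation barrier in strategyproof two-facility location.
arXiv:2608.09061, 2026.

\bibitem{milnor}
J.~Milnor.
Analytic proofs of the ``hairy ball theorem'' and the Brouwer fixed point theorem.
\emph{American Mathematical Monthly}, 85, 1978.

\bibitem{moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35, 1980.

\bibitem{procaccia}
A.~D.~Procaccia and M.~Tennenholtz.
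Approximate mechanism design without money.
\emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{tang}
P.~Tang, D.~Yu, and S.~Zhao.
Characterization of group-strategyproof mechanisms for facility location in strictly convex space.
In \emph{EC}, 2020. arXiv:1808.06320.

\end{thebibliography}

\appendix

\section{Auxiliary Proofs for the Impossibility Theorem}

\subsection{Extracting an invariant scheme}\label{app:invariant}

We prove Lemma~\ref{lem:invariant}.
Suppose that group-strategyproof mechanisms with ratio \(\rho_0\) exist on \(\ell_1^D\) for arbitrarily large \(D\), or on \(\ell_1\).
Fix a finite set \(Y\subseteq V\) and \(\eps>0\).
We construct values \(\Phi_{\x}(z)\), for \(\x\in Y^{36}\) and \(z\in Y\), that satisfy (S1) exactly and (S2)--(S4) up to errors tending to zero with \(\eps\).

\paragraph{Rounding to step functions.}
Group the nonzero components of the points of \(Y\) into translation classes, and choose a representative \(y\) of each class.
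Every such component equals \(\sigma_\theta y\) for a unique representative \(y\) and a unique \(\theta\).
By Dirichlet's simultaneous approximation theorem, there are arbitrarily large integers \(q\) such that each of the finitely many numbers \(q\theta\) is at distance less than \(\frac14\) from an integer \(\langle\theta\rangle\).
Equal differences of the \(\theta\)'s then give equal differences of the integers \(\langle\theta\rangle\).

Approximate each representative \(y\) by a compactly supported step function \(\tilde y\) on the grid \(q^{-1}\mathbb Z\).
Replace every component \(\sigma_\theta y\) by \(\sigma_{\langle\theta\rangle/q}\tilde y\).
For large \(q\), this gives an injective map \(\iota:Y\to V\) with \(\|\iota z-z\|\le\eps\).
For every \(j\) and \(\varphi\), there is an integer \(s\) such that
\begin{equation}\label{eq:equivariant}
 \iota(\sigma^j_\varphi z)=\sigma^j_{s/q}(\iota z)
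 \qquad\text{whenever }z,\ \sigma^j_\varphi z\in Y.
\end{equation}
All components of all points \(\iota z\) are supported on the same \(M\) consecutive grid cells, for some \(M\).
We may therefore take \(|s|<M\).

A set \(I\) of \(6M\) coordinates defines a linear isometric embedding \(J_I\) of the step functions on these cells into the mechanism's space.
It sends the cells, component by component and from left to right, to the coordinates in \(I\) in increasing order.
Its inverse extends to a linear isometric embedding of the whole space into \(V\), by sending the other coordinates to unused cells.
All points \(J_I\iota z\) lie in a ball around the origin whose radius \(r\) is independent of \(I\) and \(D\).

\paragraph{Reducing to \(36\) agents and two facilities.}
Given \(\x\in Y^{36}\), let \(36\) agents report \(J_I\iota\x\).
Put \(k-2\) remote agents at \(\Delta e_1,2\Delta e_1,\ldots,(k-2)\Delta e_1\), where \(e_1\) is the first unit vector and \(\Delta\) is large.
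Let the remaining \(n-k-34\) agents copy the report of agent \(1\).
For the random output \(F\) on this instance, define
\[
 \Phi^I_{\x}(z)=\E\,d(J_I\iota z,F).
\]
These values satisfy (S1).
Adding a facility at each remote agent to a comparison set from \(Y\) shows that they satisfy (S2) with \(\rho=n\rho_0\), up to an error of \(72\rho\eps\).
In particular, the expected social cost and all values \(\Phi^I_{\x}(z)\) are bounded independently of \(I\), \(D\), and \(\Delta\).

Let \(F^\circ\) consist of the two points of \(F\) nearest to the origin, or let \(F^\circ=F\) if \(|F|=1\).
On the ball of radius \(r\), the functions \(d(\cdot,F)\) and \(d(\cdot,F^\circ)\) differ by at most \(2r\).
By Markov's inequality, with probability tending to \(1\) as \(\Delta\to\infty\), there is a facility within \(\Delta/3\) of the origin and within \(\Delta/3\) of every remote agent.
On this event at most two facilities have norm less than \(2\Delta/3\), so the two functions agree on the ball once \(\Delta>6r\).
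Fix \(\Delta\) so large that their expected difference is at most \(\eps\).
Embedding \(F^\circ\) into \(V\) gives (S4) up to an error of \(2\eps\).

\paragraph{Invariance.}
Color each set \(I\) by the table of values \(\lfloor\Phi^I_{\x}(z)/\eps\rfloor\).
The number of colors is bounded independently of \(D\).
By Ramsey's theorem, for large \(D\) there are \(18M\) coordinates all of whose \(6M\)-element subsets have the same color.
Divide them into six consecutive runs of length \(3M\), and let \(I\) consist of the middle third of each run.

Given \(j\) and \(\varphi\), obtain \(I'\) by moving the \(j\)-th block of \(I\) by \(s\) places within its run.
By \eqref{eq:equivariant}, we have \(J_{I'}\iota z=J_I\iota(\sigma^j_\varphi z)\) whenever \(z\) and \(\sigma^j_\varphi z\) belong to \(Y\).
Since \(I\) and \(I'\) have the same color, \(\Phi^I\) satisfies (S3) within \(Y\) up to an error of \(\eps\).

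\paragraph{Passing to the limit.}
The pairs \((Y,\eps)\) form a directed set as \(Y\) grows and \(\eps\) decreases.
For fixed \(\x\) and \(z\), the approximate form of (S2) and the Lipschitz property bound the constructed values in terms of \(\x\), \(z\), and \(\rho\).
By Tychonoff's theorem, some subnet converges pointwise.
Each instance of (S1)--(S4) is a closed condition on finitely many values, so the limit satisfies all four properties.
\qed

\subsection{Geometric estimates}\label{app:geometry}

We prove Lemma~\ref{lem:geometry}.
Every inequality involving \(\Phi_{\x}\) is preserved by expectations and limits.
By (S4), we may therefore assume that \(\Phi_{\x}=d(\cdot,F)\) for a fixed set \(F\) of at most two points.
Let \(y\in F\) be nearest to \(a\), and write \(y-a=(\xi_1,\ldots,\xi_6)\).
Then \(\alpha=\sum_j\|\xi_j\|\).

\paragraph{Part (a).}
Suppose first that \(y\) is a nearest facility for all three points \(z_j(u_j)\).
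Then \(d(z_j(u_j),F)-u_j\ge\alpha-2\|\xi_j\|\), and the sum is at least \(\alpha\).
Next, if \(\alpha\ge1\), each summand is at least \(\alpha-\frac23\), so the sum is again at least \(\alpha\).
In the remaining case, \(\alpha<1\) and the second facility is closer than \(y\) to some \(z_j(u_j)\).
Both facilities are then within \(\frac53\) of \(a\), so \(\beta\ge\frac{13}3\).
The sum is at least \(-1\), which exceeds \(\alpha-\beta/2\).

\paragraph{Part (b).}
We have \(R(u,s)=\int|w(t)+uh(t)-w(t+s)|\,dt\).
Let \(Z=\{t:|h(t)|>3\|h\|_\infty\varphi_*\}\).
For \(t\in Z\), \(u\ge\frac13\), and \(|s|\le\varphi_*\), the expression inside the absolute value has the sign of \(h(t)\).
Hence \(R(u,s)\) increases in \(s\) at rate at least
\[
 \int_Z\operatorname{sgn}(h(t))\,h(t+s)\,dt-\int_{\R\setminus Z}|h(t+s)|\,dt.
\]
As \(\varphi_*\to0\), this tends to \(\|h\|=1\) uniformly in \(|s|\le\varphi_*\).

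\paragraph{Parts (c) and (d).}
For \(\zeta\in L_1(\R)\), let \(a_\zeta\) be the point obtained by adding \(\zeta\) to the first component of \(a\).
Put \(G(\zeta)=\|\zeta\|-d(a_\zeta,F)\), which is \(2\)-Lipschitz in \(\zeta\).
A position \(p\) corresponds to \(\zeta_p=\sigma_\varphi(w+uh)-w\).
We always have \(-\alpha\le G(\zeta)\le\|\zeta\|\), which proves (c) when \(\eta\ge1\).

If \(\eta<1\), the second facility is within distance \(1\) of \(o\).
Since \(d(a_\zeta,o)\ge\|\zeta\|+4\), the point \(a_\zeta\) is served by \(y\).
Thus
\begin{equation}\label{eq:explicit}
 G(\zeta)=\|\zeta\|-\|\zeta-\xi_1\|-\sum_{j\ge2}\|\xi_j\|\le\alpha,
\end{equation}
which completes (c).

When \(\varphi=\varphi'=0\), part (d) is the Lipschitz property of \(d(\cdot,F)\) along a ray.
The general case follows from \(\|\zeta_p-uh\|=O(\varphi)\).

\paragraph{Part (e).}
First let \(\mu,\mu'\) be bounded measurable functions with \(\mu,\mu'\ge\frac14\) and \(|\mu-\mu'|\le\theta\) pointwise.
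We claim that
\begin{equation}\label{eq:multiplier}
 |G(\mu h)-G(\mu'h)|\le8\theta\eta.
\end{equation}
For \(\eta\ge1\), this follows from the Lipschitz property.
For \(\eta<1\), use \eqref{eq:explicit} together with the following scalar facts, valid for \(r,r'>0\) and real \(c\):
\[
 r-|r-c|=2\min\{r,\pos c\}-|c|,
 \qquad
 \bigl|\min\{r,\pos c\}-\min\{r',\pos c\}\bigr|\le\frac{|r-r'|}{\max\{r,r'\}}\,|c|.
\]
Apply them wherever \(h\ne0\), with \(r=\mu|h|\), \(r'=\mu'|h|\), and \(c=\xi_1\operatorname{sgn}h\).
Integrating bounds the left-hand side of \eqref{eq:multiplier} by \(8\theta\|\xi_1\|\le8\theta\eta\).

Now let \(p=(u,\varphi)\) with \(\varphi>0\).
Both \(w\) and \(h\) are Lipschitz, so \(\zeta_p-uh\) is \(O(\varphi)\) pointwise, and it vanishes outside \([-2,2+\varphi]\).
The part of this interval where \(|h|<\sqrt\varphi\) has measure \(O(\sqrt\varphi)\).
Let \(\mu=\zeta_p/h\) where \(|h|\ge\sqrt\varphi\), and let \(\mu=u\) elsewhere.
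Then
\[
 |\mu-u|=O(\sqrt\varphi),
 \qquad
 \|\zeta_p-\mu h\|=O(\varphi^{3/2}),
\]
and \(\mu\ge\frac14\) if \(\varphi_*\) is small.
For \(\varphi=0\), take \(\mu=u\).
Define \(\mu'\) in the same way for \(p'\).
Part (e) follows from \eqref{eq:multiplier} with \(\theta=|u-u'|+O(\sqrt{\bar\varphi})\) and the Lipschitz property of \(G\).
\qed

\end{document}
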